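# Simultaneous Approximation Guarantees for Max Sum, Max Min and Quantile Facility Dispersion with Parameterised Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facility Dispersion asks for $p$ mutually distant items out of $n$. Sydow showed that if the distance satisfies the parameterised triangle inequality with parameter $0<\alpha\le 2$, then Max Sum and Max Min Dispersion each have a $2/\alpha$-approximation, by two different algorithms.

Under the same assumption, we show that one solution can lose the factor $2/\alpha$ just once for all these purposes. For fixed $\varepsilon>0$ we compute in polynomial time a list of $p$-element sets with the following property. For every $p$-element set $O$, a single member of the list is within $2/\alpha$ of $O$ in minimum distance, in sum of distances (up to a factor $1-\varepsilon$), and in every quantile of the pairwise distances (up to a shift of $\varepsilon$ in the quantile). A greedy algorithm removes $\varepsilon$ when only the sum and the minimum are required, and it is a $2/\alpha$-approximation for every power mean of the distances. If attainable targets for the sorted distances are given, a randomised algorithm reduces the quantile shift to $O(p^{-1/4})$ in expected polynomial time.

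For $\alpha<2$ the factor $2/\alpha$ is optimal under the Exponential Time Hypothesis. Meeting all targets with no shift is NP-hard even on ultrametrics, whatever constant factor is allowed.

**Keywords:** diversity, facility dispersion, multi-criteria approximation algorithms, parameterised triangle inequality

## 1 Introduction

Dispersion objectives are used to place facilities far from each other and to keep search results from being redundant [12, 15, 19]. The two standard ones are the sum and the minimum of the pairwise distances. Each has a weakness. A large sum is compatible with many near-duplicates, and a large minimum says nothing more about the remaining pairs. A user may therefore want both, and perhaps a large median distance too.

Sydow [20] studied distances satisfying $d(u,z)+d(z,v)\ge\alpha\,d(u,v)$ and proved a $2/\alpha$ guarantee for each of the two objectives separately. This constant cannot be lowered under standard complexity assumptions [11, 20], and we do not lower it. We strengthen the conclusion, from one statistic of the distances to their whole distribution, and we weaken the hypothesis.

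The objectives conflict, so no set need be close to all their optima (Section 3.2). The appropriate goal is to match, in all respects at once, whichever compromise $O$ the user would prefer.

### 1.1 Contributions

Assume the above inequality with $0<\alpha\le2$. We obtain:

- for fixed $\varepsilon$, a polynomial-time list that matches every $p$-element set within $2/\alpha$ in the minimum, the sum and all quantiles simultaneously, with slack $\varepsilon$ in the last two (Theorem 1);
- a similar guarantee, with slack $1\pm\varepsilon$, for any fixed number of non-negative monotone pairwise criteria, including relevance, budgets and group quotas (Theorem 2);
- the exact factor $2/\alpha$ for Max Sum and Max Min together, which contains both guarantees of [20], and for any one power mean or order statistic of the distances (Theorem 3 and Corollary 1);
- an expected polynomial-time algorithm that approximately meets given attainable targets for all the sorted distances, with a quantile shift that vanishes as $p$ grows (Theorem 4);
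- conditional lower bounds for the factor and for the shift (Theorems 5 and 6).

The upper bounds follow from inequalities that hold for every distance function. The parameter $\alpha$ enters only through Lemma 1.

## 2 Related Work

### 2.1 Work on Max Sum and Max Min Dispersion

The metric factor 2 is due to Ravi, Rosenkrantz and Tayi [19] for Max Min and to Hassin, Rubinstein and Tamir [15] for Max Sum. Birnbaum and Goldman [4] proved it for the greedy Max Sum algorithm. Borodin, Lee and Ye [6] added a submodular term and a matroid constraint.

For $\alpha\le1$, Abbasi Zadeh and Ghadiri [1] obtained $2/\alpha$ with a submodular term, and $2/\alpha^2$ over matroids. Ghadiri, Santiago and Shepherd [11] obtained $O(\alpha^{-3/2})$ for Max Sum over matroids. They also showed that $2/\alpha$ is optimal under the planted clique conjecture. Each of these results concerns one objective. We know of no earlier algorithm with the optimal factor for the sum and the minimum together.

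### 2.2 Work on Other Objectives and on Side Constraints

Sums of $q$-th powers of distances, $q\ge1$, are studied in doubling metrics in [7]. Riesz energy, which corresponds to $q<0$, is studied in [9, 10] with respect to complexity, ultrametrics and geometric instances. Sorted cost vectors are treated for clustering and load balancing in [8].

Addanki et al. [2] introduced a linear program with ball constraints for Max Min with group quotas. Mestre, Trinh and Wirth [17] round it with factor 2, meeting sufficiently large quotas up to $1-\varepsilon$. Our program in Section 5.3 extends theirs from no close pairs to a prescribed number of close pairs at many scales.

### 2.3 Earlier Ideas Used in the Proofs

Lemma 2 adapts the projection argument of Grinberg and Petrov [14]. Following Bhargava [3], they proved that the greedy algorithm maximises the sum of distances exactly in ultrametrics. The prices and the quadratic potential in the proof of Theorem 2 come from Blackwell's approachability theorem [5]. Our lists are approximate Pareto sets in the spirit of [18].

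In Section 5.3, the reciprocal-degree weights are those familiar from the Caro–Wei bound. Removing probability mass near a selected point resembles spatially correlated sampling [13].

## 3 Facility Dispersion Problem

### 3.1 Sorted Distances and Objectives

Let $|V|=n$ and $2\le p\le n$, and put $M=\binom p2$. A *distance function* $d$ on $V$ is symmetric, non-negative, and zero exactly on the diagonal. A *$p$-set* is a $p$-element subset of $V$. Its sorted pairwise distances are denoted by
$$d_1(P)\le d_2(P)\le\dots\le d_M(P).$$
Thus $f_{MIN}(P)=d_1(P)$ and $f_{SUM}(P)=\sum_k d_k(P)$.

The *power mean* is $f_q(P)=(M^{-1}\sum_k d_k(P)^q)^{1/q}$ for real $q\ne0$, and $f_0$ is the geometric mean. Max Sum is the case $q=1$, and Max Min is the limit $q\to-\infty$.

We write $a^+=\max\{a,0\}$ and $x(B)=\sum_{v\in B}x_v$. "Closer than $t$" means at distance strictly less than $t$. Input numbers are rational, and evaluating a function $\varphi$ below counts as one operation.

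### 3.2 Why a List Is Needed

Take two groups of $p$ points. The distance is 1 within the first group, a tiny $\delta$ within the second, and $p$ between the groups. A $p$-set with two points of the second group has $f_{MIN}=\delta$, while the optimum is at least 1. Every other $p$-set has $f_{SUM}=O(p^2)$, while the optimum is $\Omega(p^3)$. So no set is within a constant factor of both optima.

## 4 Parameterised Triangle Inequality

**Definition 1 ([20]).** For $0<\alpha\le2$, the function $d$ satisfies *$\alpha$-PTI* if $d(u,z)+d(z,v)\ge\alpha\,d(u,v)$ for all distinct $u,v,z$.

**Definition 2.** The *radius* of a pair is
$$r(u,v)=\min_{z\in V}\max\{d(z,u),d(z,v)\}.$$
The sorted radii of the pairs of a $p$-set $P$ are $r_1(P)\le\dots\le r_M(P)$.

For $u\neq v$, the radius is one of the at most $n^2$ positive values of $d$. In an ultrametric, $r=d$.

**Lemma 1.** *Under $\alpha$-PTI, $r(u,v)\ge\frac\alpha2d(u,v)$ for all $u\neq v$. Hence $r_k(P)\ge\frac\alpha2d_k(P)$ for all $P$ and $k$.*

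*Proof.* If $z\notin\{u,v\}$, the larger of $d(z,u)$ and $d(z,v)$ is at least their average, which is at least $\frac\alpha2d(u,v)$. If $z\in\{u,v\}$, the larger one equals $d(u,v)$. Sorting preserves termwise inequalities. $\diamondsuit$

The next lemma holds for any distance function. Given a $p$-set $O$ and points $c_1,\dots,c_p$, put $O_1=O$. Let $o_j$ be the point of $O_j$ nearest to $c_j$, with ties broken by a fixed order, and put $O_{j+1}=O_j\setminus\{o_j\}$. Note that $O_j$ depends only on $O$ and $c_1,\dots,c_{j-1}$.

**Lemma 2.** *If $i<j$ and $o\in O_j$, then $d(c_i,o)\ge r(o_i,o)>0$. In particular, $O_j$ contains none of $c_1,\dots,c_{j-1}$.*

*Proof.* We have $o\in O_i\setminus\{o_i\}$, so $d(c_i,o_i)\le d(c_i,o)$. Take $z=c_i$ in Definition 2. $\diamondsuit$

For $w:V\to\mathbb R$ and a function $\varphi$ on $(0,\infty)$, the *criterion* $F=(w,\varphi)$ has the two evaluations
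$$F^d(P)=w(P)+\sum_{\{u,v\}\subseteq P}\varphi(d(u,v)),\qquad F^r(P)=w(P)+\sum_{\{u,v\}\subseteq P}\varphi(r(u,v)).$$
We will compare $F^d$ on our solution with $F^r$ on $O$. By Lemma 1, for monotone $\varphi$ this is at least as strong as comparing with $O$ after shrinking its distances by the factor $2/\alpha$.

## 5 Simultaneous Approximation Guarantees for the α-PTI Case

The three longer proofs are given in the Appendix.

### 5.1 $2/\alpha$ Guarantee for the Minimum, the Sum and All Quantiles

**Theorem 1.** *Let $d$ satisfy $\alpha$-PTI and let $0<\varepsilon<1$. A deterministic algorithm computes in time $n^{O(\varepsilon^{-4})}$ a list of $p$-sets such that, for every $p$-set $O$, some $S$ in the list satisfies all of the following:*

*(a) $f_{MIN}(S)\ge\frac\alpha2f_{MIN}(O)$;*

*(b) $f_{SUM}(S)\ge(1-\varepsilon)\frac\alpha2f_{SUM}(O)$;*

*(c) $d_{k+\lfloor\varepsilon M\rfloor}(S)\ge\frac\alpha2d_k(O)$ for all $1\le k\le M-\lfloor\varepsilon M\rfloor$.*

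*In time $n^{O(\varepsilon^{-4}\log^2p)}$, the shift $\lfloor\varepsilon M\rfloor$ can be replaced by $\lfloor\varepsilon(k-1)\rfloor$.*

We derive this from a general statement. A criterion with finite non-negative $w$ and $\varphi$ is a *gain* if $\varphi$ is non-decreasing, and a *cost* if $\varphi$ is non-increasing. If $\varphi$ is constant, it may be declared to be either.

**Theorem 2.** *Let $d$ be any distance function, let $F_1,\dots,F_m$ be gains and costs, and let $0<\varepsilon<1$. A deterministic algorithm computes in time $n^{O(m^2/\varepsilon^2)}$ a list of $p$-sets such that, for every $p$-set $O$, some $S$ in the list satisfies*
$$F_\ell^d(S)\ge(1-\varepsilon)F_\ell^r(O)\ \text{ for every gain},\qquad F_\ell^d(S)\le(1+\varepsilon)F_\ell^r(O)\ \text{ for every cost}.$$

The proof is in Section 8.1.

*Proof of Theorem 1.* For an integer $g\ge0$, put $t(g)=r_{\min\{g+1,M\}}(O)$. Consider the cost that counts the pairs closer than $t(g)$. Its value $F^r(O)$ is at most $\min\{g,M\}$.

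Let $h=\lceil\varepsilon M/2\rceil$. Use these costs for $g=0,h,2h,\dots$, up to the first value that is at least $M-1$. There are $O(1/\varepsilon)$ thresholds, and we try all $n^{O(1/\varepsilon)}$ possibilities for them. Add the gain $w=0$, $\varphi(x)=x$, and apply Theorem 2 with accuracy $\varepsilon/3$.

By Lemma 1, the cost for $g=0$ gives (a) and the gain gives (b). For (c), take the least $g\ge k-1$ in the grid. Then $t(g)\ge r_k(O)$ and $g\le k-1+\varepsilon M/2$. So $S$ has at most $g+\varepsilon M/3\le k-1+\varepsilon M$ pairs closer than $r_k(O)$. Hence $d_{k+\lfloor\varepsilon M\rfloor}(S)\ge r_k(O)\ge\frac\alpha2d_k(O)$.

For the last claim, use instead $g=0$ and $g=\lfloor(1+\varepsilon/3)^i\rfloor$ for $i\ge0$, again up to the first value that is at least $M-1$. This grid has $O(\varepsilon^{-1}\log p)$ points, and one of them lies in $[k-1,(1+\varepsilon/3)(k-1)]$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the set $S$ has at most $(1+\varepsilon)(k-1)$ pairs closer than $r_k(O)$. $\diamondsuit$

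### 5.2 Exact $2/\alpha$ Guarantees by a Greedy Algorithm

With a single criterion no enumeration is needed, and the values may be negative.

> INPUT: $V$, $d$, $p$ and a criterion $(w,\varphi)$
>
> OUTPUT: A $p$-set $S$
>
> 1. For $j=1,\dots,p$, let $c_j$ be an unchosen point $v$ maximising $w(v)+\sum_{i<j}\varphi(d(c_i,v))$.
> 2. Return $S=\{c_1,\dots,c_p\}$.

**Fig. 1.** The greedy algorithm. With running sums it takes $O(np)$ operations.

**Theorem 3.** *Let $d$ be any distance function, let $w:V\to\mathbb R$, and let $\varphi:(0,\infty)\to[-\infty,\infty)$ be non-decreasing. The output of Figure 1 satisfies $F^d(S)\ge F^r(O)$ for every $p$-set $O$.*

*Proof.* By Lemma 2, the point $o_j$ is still unchosen at step $j$, and
$$w(c_j)+\sum_{i<j}\varphi(d(c_i,c_j))\ \ge\ w(o_j)+\sum_{i<j}\varphi(d(c_i,o_j))\ \ge\ w(o_j)+\sum_{i<j}\varphi(r(o_i,o_j)).$$
Sum over $j$. $\diamondsuit$

**Corollary 1.** *Let $d$ satisfy $\alpha$-PTI.*

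*(i) There is a list of at most $n^2$ sets, computable in $O(n^3p)$ operations, that contains for every $p$-set $O$ a $p$-set $S$ with both $f_{MIN}(S)\ge\frac\alpha2f_{MIN}(O)$ and $f_{SUM}(S)\ge\frac\alpha2f_{SUM}(O)$.*

*(ii) For every real $q$, maximising $f_q$ has a $2/\alpha$-approximation in $O(np)$ operations.*

*(iii) For every $k$, maximising $d_k$ has a polynomial-time $2/\alpha$-approximation.*

*Proof.* Take $w=0$, and combine Theorem 3 with Lemma 1. Where a threshold $t$ occurs, try all positive values of $d$.

For (i), let $t=r_1(O)$, and let $\varphi(x)=x$ for $x\ge t$ and $\varphi(x)=-\infty$ otherwise. Then $F^r(O)$ is finite, so $S$ has no pair closer than $t$, and $f_{SUM}(S)\ge\sum_kr_k(O)$.

For (ii), take $\varphi(x)=x^q$, $\ln x$ or $-x^q$ according as $q>0$, $q=0$ or $q<0$, and use the homogeneity of $f_q$.

For (iii), let $t=r_k(O)$, and let $\varphi(x)=-1$ for $x<t$ and $\varphi(x)=0$ otherwise. Then $S$ has at most $k-1$ pairs closer than $t$. $\diamondsuit$

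The Max Sum bound of [20] is strict for $\alpha<2$, and so is ours if we take $\varphi(x)=x$ and start from an end of a farthest pair. Step 2 then gains the diameter $D$, and the proof gives $f_{SUM}(S)\ge\frac\alpha2f_{SUM}(O)+(1-\frac\alpha2)D$. For $q\ge1$, the ratio in (ii) also follows by applying [20] to $d^q$.

### 5.3 Prescribed Targets for All the Sorted Distances

The exponent in Theorem 1 grows as the shift decreases. If the targets are given, all ranks can be handled in one fixed polynomial time.

**Theorem 4.** *Let $d$ be any distance function, and let $0<\tau_1\le\dots\le\tau_M$ be given. Suppose that some $p$-set $O$ has $r_k(O)\ge\tau_k$ for all $k$. Under $\alpha$-PTI it suffices that $\frac\alpha2d_k(O)\ge\tau_k$ for all $k$. Then a randomised algorithm finds, in expected polynomial time, a $p$-set that has at most*
$$k+\min\{k,p/2\}+33\lceil k^{1/8}\rceil^7\tag{1}$$
*pairs closer than $\tau_{k+1}$, for every $0\le k<M$.*

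For $k=0$ the bound is zero, so the target for the minimum is met exactly. The bound is $(1+o(1))k$ when $k/p\to\infty$. It is always $k+O(p^{7/4})$, which is a quantile shift of $O(p^{-1/4})$.

The algorithm uses *levels* $i=0,1,\dots,\lceil(M-1)^{1/8}\rceil$. At level $i$ put
$$k=i^8,\qquad L=1+2i^4,\qquad t=\tau_{\min\{k+1,M\}},\qquad B(v)=\{u:d(u,v)<t\}.$$
The linear program has variables $x\in[0,1]^V$ with $x(V)=p$, shared by all levels. Each level has its own variables $y_{v,h}\ge0$, for $v\in V$ and $1\le h\le p$, and the constraints
$$\sum_hy_{v,h}=x_v,\qquad \sum_{u\in B(v)}\sum_h\frac{y_{u,h}}h\le1,\qquad x(B(v))\le L\qquad(v\in V),\tag{2}$$
$$\sum_{v,h}(h-1)\,y_{v,h}\le2k.\tag{3}$$

> INPUT: A solution $x$ of the linear program
>
> OUTPUT: A $p$-set $S$
>
> 1. Put $x^0=x$. For $j=1,\dots,p$ perform steps 2–4.
> 2. For each $c$ in the support of $x^{j-1}$, scan $V$ by increasing distance from $c$, and collect mass of $x^{j-1}$ until exactly one unit is collected. Call this probability vector $R^c$.
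> 3. Compute a probability vector $\pi$ on that support with $\sum_c\pi_cR^c=\pi$.
> 4. Draw $c_j$ from $\pi$. Put $R_j=R^{c_j}$ and $x^j=x^{j-1}-R_j$.
> 5. Return $S=\{c_1,\dots,c_p\}$.

**Fig. 2.** Rounding by stationary distributions.

Step 3 makes the expected mass added equal to the expected mass removed, at every point of $V$. The rounding does not refer to the levels, so one run serves all of them. It is repeated until (1) holds. The analysis is in Section 8.2.

### 5.4 Lower Bounds

The first bound applies the usual two-distance reduction [6, 11] to a theorem of Manurangsi [16]. That theorem states that, under the Exponential Time Hypothesis (ETH), there is a constant $c$ for which no polynomial-time algorithm distinguishes $n$-vertex graphs with a $p$-clique from those in which every $p$-set spans at most $n^{-1/(\log\log n)^c}M$ edges.

**Theorem 5.** *Assume ETH, and fix $0<\alpha<2$ and $\beta<2/\alpha$. On $\alpha$-PTI instances, no polynomial-time algorithm is a $\beta$-approximation for $f_q$ with fixed real $q$, or for $d_{\lceil\theta M\rceil}$ with fixed $0<\theta<1$.*

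*Proof.* Give edges distance $2/\alpha$ and non-edges distance 1. Any two positive distances sum to at least 2, so $\alpha$-PTI holds. On a clique, each of the objectives equals $2/\alpha$. In the other case, every $p$-set has a $1-o(1)$ fraction of its pairs at distance 1, so each objective is $1+o(1)$. $\diamondsuit$

The same instances show that, under ETH, none of (a)–(c) in Theorem 1 can hold for all fixed $\varepsilon$ in polynomial time with a constant larger than $\alpha/2$. The next theorem shows that the shift in rank cannot be exchanged for a worse constant.

**Theorem 6.** *Fix an integer $K\ge2$ and $0<\theta<1/2$. Given an ultrametric, $p$ and targets $0<\tau_1\le\dots\le\tau_M$, it is NP-hard to distinguish the following cases:*

- *some $p$-set $P$ has $d_k(P)\ge\tau_k$ for all $k$;*
- *every $p$-set has, for some $0\le k<M$, more than $k+k^\theta$ pairs at distance at most $\tau_{k+1}/K$.*

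The proof is in Section 8.3.

## 6 Practical Applications

### 6.1 Data with a Few Bad Triples

For finite data, [20] takes $\alpha$ to be the worst ratio over all triples, so one bad triple degrades the whole guarantee. Our algorithms do not use $\alpha$, and their guarantees involve only the radii of the pairs of $O$. A pair $\{u,v\}$ with $d(u,v)\le d(u,z)+d(z,v)$ for all $z$ keeps $r(u,v)\ge d(u,v)/2$, however bad the other pairs are.

### 6.2 Result Diversification

The objective of [12] is $(p-1)w(P)+2\lambda f_{SUM}(P)$, where $w\ge0$ is relevance and $\lambda\ge0$. Apply Theorem 3 with weights $(p-1)w$, and with $\varphi(x)=2\lambda x$ for $x\ge t$ and $\varphi(x)=-\infty$ otherwise. Under $\alpha$-PTI, the choice $t=r_1(O)$ gives
$$(p-1)w(S)+2\lambda f_{SUM}(S)\ge(p-1)w(O)+\alpha\lambda f_{SUM}(O),\qquad f_{MIN}(S)\ge\tfrac\alpha2f_{MIN}(O).$$
The relevance term loses nothing, and near-duplicates are excluded at no further price. This holds for all $0<\alpha\le2$, whereas the reduction in [20] is proved for $\alpha\le1$.

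A fixed number of budgets and group quotas can be added to Theorem 1, as costs and gains with $\varphi=0$. They are then met up to $1\pm\varepsilon$. The groups may overlap, and the quotas may be small.

## 7 Conclusions and Future Work

Up to the stated slack, the factor $2/\alpha$ needed for Max Sum or Max Min alone suffices for both together and for all quantiles of the distances.

Two gaps remain. We obtain the shift $\varepsilon(k-1)$ at all ranks only in quasi-polynomial time, and we do not know whether polynomial time suffices. For ranks $k\ge p^{8/7}$, Theorem 4 gives a shift of $O(k^{7/8})$, while Theorem 6 excludes only exponents below $1/2$.

## 8 Appendix: Proofs

### 8.1 Proof of Theorem 2 from Section 5.1

We describe a run that knows $O$. We then show that it uses so little information about $O$ that all possibilities can be tried.

**Scaling.** Every term of $F_\ell^d$ or $F_\ell^r$ is one of the at most $n^2$ numbers $w_\ell(v)$ and $\varphi_\ell(d(u,v))$. Discard the criterion if they are all zero.

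If $F_\ell^r(O)>0$ and $\mu$ is its largest term, then $\mu\le F_\ell^r(O)\le p^2\mu$. So one of $O(n^2\log n)$ candidates $b_\ell=2^i\mu$ satisfies $F_\ell^r(O)\le b_\ell\le2F_\ell^r(O)$. If $F_\ell^r(O)=0$, let $b_\ell$ be the least positive possible term. We try all candidates and divide $F_\ell$ by $b_\ell$, so that $F_\ell^r(O)\le1$.

Put $\sigma_\ell=1$ for costs and $\sigma_\ell=-1$ for gains. Put $\delta=\varepsilon/2$ and $\eta=\delta^2/(12m)$. It suffices to achieve
$$\sigma_\ell\big(F_\ell^d(S)-F_\ell^r(O)\big)\le\delta\qquad\text{for all }\ell.\tag{4}$$
Indeed, if $F_\ell^r(O)>0$, then $\delta\le\varepsilon F_\ell^r(O)$. If it is zero, a gain needs no proof, and a cost satisfying (4) is below the least positive term and so vanishes.

**The run.** We choose $c_1,\dots,c_p$ in turn, with $O_j$ and $o_j$ as in Lemma 2. At step $j$ define, for unchosen $v$ and for $o\in O_j$,
$$a_\ell(v)=w_\ell(v)+\sum_{i<j}\varphi_\ell(d(c_i,v)),\qquad \bar a_\ell(v)=\min\{a_\ell(v),\eta\},$$
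$$y_\ell(o)=w_\ell(o)+\sum_{i<j}\varphi_\ell(r(o_i,o)).$$
The expressions $a_\ell(c_j)$, $\bar a_\ell(c_j)$ and $y_\ell(o_j)$ always refer to step $j$. Thus $\sum_ja_\ell(c_j)=F_\ell^d(S)$ and $\sum_jy_\ell(o_j)=F_\ell^r(O)\le1$. By Lemma 2, every $o\in O_j$ is unchosen and satisfies
$$\sigma_\ell\,a_\ell(o)\le\sigma_\ell\,y_\ell(o).\tag{5}$$

Call step $j$ *forced* if $y_\ell(o)>\eta$ for some $o\in O_j$ and some $\ell$. In that case choose $c_j$ to be such an $o$. Then $o_j=c_j$, so there are at most $m/\eta$ forced steps.

Otherwise the step is *free*. Let $A_\ell$ and $Y_\ell$ be the sums of $\bar a_\ell(c_i)$ and of $y_\ell(o_i)$ over the earlier free steps. Put
$$Z_\ell=\sigma_\ell(A_\ell-Y_\ell),\qquad \rho_\ell=\big(\sigma_\ell(A_\ell-\eta\lfloor Y_\ell/\eta\rfloor)\big)^+.$$
The price $\rho_\ell$ satisfies $|\rho_\ell-Z_\ell^+|\le\eta$. Call an unchosen point $v$ *eligible* if $a_\ell(v)\le\eta$ for every cost. By (5), all points of $O_j$ are eligible. Choose $c_j$ to be an eligible point minimising $\sum_\ell\rho_\ell\sigma_\ell\bar a_\ell(v)$.

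**Analysis.** A free step changes $Z_\ell$ by $z_\ell=\sigma_\ell(\bar a_\ell(c_j)-y_\ell(o_j))$, and $|z_\ell|\le\eta$. Since $y_\ell(o_j)\le\eta$, inequality (5) gives $\sigma_\ell\bar a_\ell(o_j)\le\sigma_\ell y_\ell(o_j)$. The point $o_j$ was eligible and the prices are non-negative, so
$$\sum_\ell\rho_\ell z_\ell\le0.\tag{6}$$
Moreover,
$$\big((Z_\ell+z_\ell)^+\big)^2-(Z_\ell^+)^2\le2Z_\ell^+z_\ell+z_\ell^2\le2\rho_\ell z_\ell+3\eta|z_\ell|.\tag{7}$$
If $F_\ell$ is a gain and $A_\ell\ge1$ before the step, then $\rho_\ell=0$, and $Z_\ell^+=0$ both before and after it. In that case the term $3\eta|z_\ell|$ may be omitted from the comparison of the outer expressions in (7).

Let $\zeta=\max_\ell Z_\ell^+$ at the end of the run. For a gain, the sum of $|z_\ell|$ over the free steps that start with $A_\ell<1$ is at most $(1+\eta)+1\le3$. For a cost, the sum over all free steps is at most the final value of $A_\ell+Y_\ell=Z_\ell+2Y_\ell\le\zeta+2$. Summing (7) over criteria and free steps, and using (6), gives
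$$\zeta^2\le3\eta m(3+\zeta)=\delta^2(3+\zeta)/4.$$
This is impossible for $\zeta>1$. Hence $\zeta\le1$, and then $\zeta\le\delta$.

The left side of (4) equals $\sum_j\sigma_\ell(a_\ell(c_j)-y_\ell(o_j))$. A forced step contributes at most 0, by (5). A free step contributes at most $z_\ell$, because $a_\ell(c_j)=\bar a_\ell(c_j)$ for costs and $a_\ell(c_j)\ge\bar a_\ell(c_j)$ for gains. The total is at most $\zeta\le\delta$, which proves (4).

**Enumeration.** Apart from the scales $b_\ell$, the run uses $O$ only through:

- the forced steps and their points, at most $m/\eta$ pairs;
- the pairs $(j,\ell)$ at which $\lfloor Y_\ell/\eta\rfloor$ increases, at most $m/\eta$ pairs. Each increase is by exactly one.

There are $n^{O(m/\eta)}=n^{O(m^2/\varepsilon^2)}$ possibilities. We perform the run for each of them, and list every $p$-set produced. $\diamondsuit$

### 8.2 Proof of Theorem 4 from Section 5.3

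In Lemmas 3–5 we consider one level, with its $k$, $L$, $t$ and $B(\cdot)$. Note that $u\in B(v)$ if and only if $v\in B(u)$.

**Lemma 3.** *The linear program is feasible.*

*Proof.* Let $x$ be the indicator vector of $O$. Join two points of $O$ if their radius is less than $t$. This graph has at most $k$ edges. For $o\in O$, set $y_{o,h}=1$ for $h=1+\deg(o)$, and set all other $y$ variables to zero. Then (3) holds.

If a ball $B(v)$ contains $s$ points of $O$, they form a clique. Each of them has $h\ge s$, which gives the second constraint of (2). Also $\binom s2\le k$, so $s\le1+\sqrt{2k}\le L$. The same $x$ works at every level. $\diamondsuit$

**Lemma 4.** *Every feasible solution satisfies $Q:=\sum_vx_v\,(x(B(v))-1)^+\le2k$.*

*Proof.* Let $A=\{v:x(B(v))>1\}$. By (2), for all $v$ and $h$,
$$x(B(v))-h\le\sum_{u\in B(v)}\sum_gy_{u,g}\,(1-h/g).$$
Multiply by $y_{v,h}$, and sum over $v\in A$ and over $h$:
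$$Q-\sum_{v\in A}\sum_h(h-1)y_{v,h}\ \le\ \sum_{v\in A}\sum_{u\in B(v)}\sum_{h,g}y_{v,h}\,y_{u,g}\,(1-h/g).$$
The terms with $u\in A$ have a non-positive sum, by symmetry and $2-h/g-g/h\le0$. For $u\notin A$, use $1-h/g\le g-1$ and $x(B(u))\le1$. Those terms sum to at most $\sum_{u\notin A}\sum_g(g-1)y_{u,g}$. Now apply (3). $\diamondsuit$

**Properties of the rounding.** The vector $x^{j-1}$ has total mass $p-j+1\ge1$, so step 2 of Figure 2 is well defined. The vectors $R^c$ are the rows of a stochastic matrix on the support of $x^{j-1}$, so $\pi$ exists. All the mass at $c_j$ is removed in step $j$, so the chosen points are distinct. Also $x^j=\sum_{l>j}R_l$.

Each ball $B(c_j)$ is an initial segment of the scan from $c_j$. Therefore
$$x^j(B(c_j))=\big(x^{j-1}(B(c_j))-1\big)^+.\tag{8}$$
Write $\langle g,R\rangle=\sum_vg(v)R(v)$. By stationarity, every function $g$ determined by $c_1,\dots,c_{j-1}$ satisfies
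$$\mathbb E\big[g(c_j)-\langle g,R_j\rangle\ \big|\ c_1,\dots,c_{j-1}\big]=0.\tag{9}$$

**Lemma 5.** *Let $N$ be the number of pairs of $S$ closer than $t$. There is a random variable $T$ such that $T\le k+\min\{k,p/2\}$ always, and $\mathbb E(N-T)^2\le8k(1+3L)$.*

*Proof.* Define
$$s_j(v)=|\{l<j:c_l\in B(v)\}|,\qquad e_j(v)=\big(x^{j-1}(B(v))-1\big)^+,\qquad T=\sum_j\langle e_j,R_j\rangle.$$

*Bound on $T$.* Since $e_j\le e_1$ and $\sum_jR_j=x$, we have $T\le Q\le2k$. Also $e_j(v)\le x^j(B(v))$, because one step removes one unit of mass. By the symmetry of the balls,
$$T\le\sum_{j<l}\sum_vR_j(v)\,R_l(B(v))\le\frac12\sum_vx_v\,x(B(v))\le\frac{Q+p}2\le k+\frac p2.$$

*A martingale.* We have $N=\sum_js_j(c_j)$. Exchanging the order of summation and using (8),
$$\sum_j\langle s_j,R_j\rangle=\sum_lx^l(B(c_l))=\sum_le_l(c_l).$$
Put $g_j=s_j+e_j$ and $\xi_j=g_j(c_j)-\langle g_j,R_j\rangle$. It follows that $N-T=\sum_j\xi_j$. By (9), the $\xi_j$ are martingale differences.

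*Its variance.* Since $g_j\ge0$, Jensen's inequality gives $\xi_j^2\le g_j(c_j)^2+\langle g_j^2,R_j\rangle$. Applying (9) to $g_j^2$, and then $g_j^2\le2(s_j^2+e_j^2)$, we get
$$\mathbb E(N-T)^2=\sum_j\mathbb E\xi_j^2\le4\,\mathbb E\sum_j\langle e_j^2+s_j^2,R_j\rangle.\tag{10}$$
As $e_j\le L$, we have $\sum_j\langle e_j^2,R_j\rangle\le LT\le2kL$.

For the other part, let $n_l(v)=|\{l'>l:c_{l'}\in B(v)\}|$. Expanding the square gives
$$s_j(v)^2\le\sum_{l<j:\ c_l\in B(v)}\big(1+2n_l(v)\big),$$
and therefore
$$\sum_j\langle s_j^2,R_j\rangle\le\sum_l\sum_{v\in B(c_l)}x^l(v)\,\big(1+2n_l(v)\big).$$
By (9), applied to the indicator of $B(v)$ at each later step,
$$\mathbb E[n_l(v)\mid c_1,\dots,c_l]=x^l(B(v))\le L.$$
Using (8) and (9) once more,
$$\mathbb E\sum_j\langle s_j^2,R_j\rangle\le(1+2L)\,\mathbb E\sum_le_l(c_l)=(1+2L)\,\mathbb ET\le2k(1+2L).$$
Substituting both bounds in (10) proves the lemma. $\diamondsuit$

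*Proof of Theorem 4.* At level 0, Lemma 5 gives $N=0$ with probability 1. At level $i\ge1$ it gives $\mathbb E(N-T)^2\le8i^8(4+6i^4)\le80i^{12}$. By Chebyshev's inequality,
$$\Pr[N-T>17i^7]\le\frac{80}{289\,i^2}.$$
These probabilities sum to less than $1/2$. So with probability at least $1/2$, every level $i$ has
$$N\le i^8+\min\{i^8,p/2\}+17i^7.$$

Now take any $0\le k<M$, and let $i=\lceil k^{1/8}\rceil$. The threshold of level $i$ is at least $\tau_{k+1}$, and $0\le i^8-k\le8i^7$. This yields (1).

The bounds (1) can be checked directly, and the expected number of runs is at most two. A basic solution of the linear program has a common denominator of polynomial bit length, and all the vectors $x^j$ and $R^c$ share it. Hence each $\pi$ can be computed in polynomial time and sampled in expected polynomial time. $\diamondsuit$

### 8.3 Proof of Theorem 6 from Section 5.4

We reduce from Vertex Cover. Take a graph with vertex set $X$ and edges $e_1,\dots,e_s$, where $s\ge1$, and a cover size $\kappa\le|X|$. Choose an integer $\Lambda>(3s|X|)^{2\theta/(1-2\theta)}$ of polynomial magnitude.

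For each $x\in X$ create a chain of sets $C_{x,1}\subset\dots\subset C_{x,s}$, with different chains disjoint. Let $|C_{x,\ell}|=(2\ell+1)\Lambda$ if $x\in e_\ell$, and $|C_{x,\ell}|=2\ell\Lambda$ otherwise. Let $V$ be the union of the chains, and let $p=n-\kappa$.

Two distinct points in the chain of $x$ have distance $K^\ell$, where $\ell$ is least such that $C_{x,\ell}$ contains both. Points in different chains have distance $K^{s+1}$. This is an ultrametric.

The number of pairs of $P\subseteq V$ at distance at most $K^\ell$ is $N_\ell(P)=\sum_x\binom{|P\cap C_{x,\ell}|}2$. Put
$$k_\ell=N_\ell(V)-\kappa(2\ell\Lambda-1)-\Lambda,\qquad \tau_k=\max\big(\{K\}\cup\{K^{\ell+1}:k_\ell<k\}\big).$$
Since $\binom a2\ge a-1$, we have $k_\ell\ge0$. Also $k_\ell\le n^2\le(3s|X|\Lambda)^2$, so $k_\ell^\theta<\Lambda$.

Suppose that there is a vertex cover of size $\kappa$. For each $x$ in it, delete one point of $C_{x,1}$ from $V$. Each deletion lowers $N_\ell$ by $|C_{x,\ell}|-1$, and some $x$ in the cover belongs to $e_\ell$. So the remaining $p$-set $P$ has $N_\ell(P)\le k_\ell$ for all $\ell$. Hence $d_k(P)\ge\tau_k$ for all $k$.

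Suppose that there is no such cover, and let $P$ be any $p$-set. The $\kappa$ points of $V\setminus P$ meet at most $\kappa$ chains, so they miss the chains of both ends of some edge $e_\ell$. Deleting them one at a time lowers $N_\ell$ by at most $2\ell\Lambda-1$ each time. Thus
$$N_\ell(P)\ge k_\ell+\Lambda>k_\ell+k_\ell^\theta.$$
In particular $k_\ell<M$, and these pairs are at distance at most $K^\ell\le\tau_{k_\ell+1}/K$. $\diamondsuit$
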